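# Sharp Outage Thresholds for Randomized Power Control in Rayleigh-Fading Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Perron–Frobenius methods for min–max outage fairness compute one fixed power vector. This paper determines the outage levels at which random powers can do better. We consider independent Rayleigh fading, positive noise, fixed decoding thresholds, and powers chosen without knowledge of the fading. If the transmitters randomize independently, each can switch to an explicit constant power, determined by its own distribution alone, without harming any user whose outage probability was at most 1/4. The switch preserves every monotonic constraint imposed slot by slot and every convex monotonic constraint imposed on average. The constant 1/4 is the largest that is valid for all network sizes. It is also a computational threshold: under peak power constraints, approximately deciding whether independent powers can achieve a worst outage of $\theta$ takes polynomial time for $\theta\le1/4$ and is NP-hard for every fixed $\theta\in(1/4,1)$. If the $L$ adjustable transmitters may randomize jointly, as in time sharing, a fixed vector no larger than the mean power matches all outage probabilities whenever all of them are at most the root $\theta_L$ of $1-\theta=-L\log(1-\theta)$. When fixed-power users are allowed, this threshold is exact for every $L$.**

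***Index Terms*—Outage probability, max–min fairness, random power control, monotonic constraints, nontransitive dice.**

## I. Introduction

When transmitters know only the channel statistics, the reliability of a link is measured by its outage probability, and a fair network minimizes the largest one. Under Rayleigh fading, the best fixed powers can be found by geometric programming [2] or by a fixed-point iteration [3]. Zheng, Hong, Tan, Hsieh and Lee [1] extended the iteration to general monotonic constraints. Their fifth case study treats a heterogeneous network in which adjustable base stations must also protect the users of fixed-power base stations.

These solutions are optimal among fixed power vectors. However, an outage probability is an average over slots, and a transmitter is free to change its power from slot to slot. Outage is concave in each interferer's power, so a bursty interferer does less harm than a steady one of the same mean. We therefore ask whether the fixed point of [1] remains optimal when the powers may be random.

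Earlier work shows that randomization can help. For a single link with an average power constraint, Dulek *et al.* [4] proved that two power levels suffice and that on–off signaling can benefit weak transmitters. Related on–off policies appear in [5]. Random and multilevel powers in spatially random networks were studied in [6], [7]. In the other direction, Cavalcante, Piotrowski and Stańczak [8] gave conditions on the interference matrix under which the signal-to-interference-and-noise ratio (SINR) and rate regions are convex, so that time sharing is useless. We know of no earlier result that settles the question for outage probabilities under arbitrary interference gains.

In this work, we give sharp conditions that involve no assumption on the gains. For independent powers, the threshold is an outage probability of 1/4, and it is valid for every network size. Up to this level, fixed powers are optimal. Just above it, there are large networks in which independent powers serve every user while every fixed vector leaves some user in almost certain outage, and the optimization becomes NP-hard. For jointly random powers, the exact threshold lies between $1/(L+2)$ and $1/(L+1)$. Power control that observes the fading, as in [12], is outside our scope.

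Section II reviews the fixed-power problem and nontransitive dice. Sections III and IV treat independent and jointly random powers, respectively. Section V gives examples, and Section VI concludes. The proofs are collected in the Appendix.

*Notations:* Vector inequalities are componentwise, logarithms are natural, and $\|Z\|_n=(\mathbb E|Z|^n)^{1/n}$.

## II. Brief Review of Outage Fairness and Nontransitive Dice

Users $1,\dots,L$ have adjustable powers $\mathbf p=[p_1,\dots,p_L]^\top$. Users $L+1,\dots,L+M$, where $M\ge0$, have fixed positive powers. Let $G_{ij}$ be the mean gain from transmitter $j$ to receiver $i$, let $\eta_i$ be the noise power, and let $\gamma_i$ be the SINR threshold. Put $F_{ij}=\gamma_iG_{ij}/G_{ii}\ge0$ and $v_i=\gamma_i\eta_i/G_{ii}>0$. Under independent Rayleigh fading, the reliability and the outage probability of user $i$ are [2], [3]

$$S_i(\mathbf p)=e^{-v_i/p_i}\prod_{j\ne i}\Big(1+\frac{F_{ij}p_j}{p_i}\Big)^{-1},\qquad O_i(\mathbf p)=1-S_i(\mathbf p).\tag{1}$$

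We set $S_i=0$ when $p_i=0$. Thus $S_i$ is continuous, and a silent slot counts as an outage.

In [1], the worst outage is minimized by iterating

$$\mathbf p\leftarrow \mathbf T(\mathbf p)/\beta(\mathbf T(\mathbf p)),\qquad T_i(\mathbf p)=-p_i\log S_i(\mathbf p),\tag{2}$$

where $\beta(\mathbf p)$ is the smallest $b$ for which $\mathbf p/b$ satisfies the constraints.

Our examples use a classical paradox of Steinhaus and Trybuła [9] and Usiskin [10]. Numbers cannot increase all the way around a cycle, but independent random variables can each exceed their predecessor most of the time. On a cycle of length $L\ge3$, the best probability that can be guaranteed at every step is $1-\lambda_L$, where

$$\lambda_L=\frac1{4\cos^2(\pi/(L+2))}\ \downarrow\ \frac14.\tag{3}$$

See [11] for the history. This result concerns only the order of pairs of variables. Theorem 1 below must also account for the exact values of the outage probabilities, for noise, and for any number of simultaneous interferers.

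## III. Independent Random Powers With Monotonic Constraints

### A. Problem Formulation

A *policy* is a bounded random vector $\mathbf P\ge\mathbf 0$ that is independent of the fading. It is *independent* if its components are independent. The fixed powers are regarded as constant random variables. We consider

$$\begin{aligned}\text{minimize}\quad&\max_{i\le L}\ \mathbb E\,O_i(\mathbf P)\\ \text{subject to}\quad&\mathbb E\,O_m(\mathbf P)\le\bar O_m,\quad m=L+1,\dots,L+M,\\&\mathbf P\le\bar{\mathbf p}\ \text{ and }\ \mathbf g(\mathbf P)\le\bar{\mathbf g}\quad\text{almost surely},\\&\mathbb E\,\mathbf c(\mathbf P)\le\bar{\mathbf c}.\end{aligned}\tag{4}$$

*Assumption 1 (Monotonic Constraints):* The components of $\mathbf g$ and $\mathbf c$ are continuous and nondecreasing on $[\mathbf 0,\bar{\mathbf p}]$. Those of $\mathbf c$ are also convex.

No convexity is required of $\mathbf g$. It can represent any constraint satisfying [1, Assumption 2], enforced for every power vector in use. The function $\mathbf c$ represents long-term budgets on power or cost.

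Let $O^{\rm fix}\ge O^{\rm ind}\ge O^{\rm cor}$ be the optimal values of (4) over constant, independent and arbitrary policies, respectively. An infeasible problem has value $+\infty$. Finite values are attained, because each class of feasible distributions is weakly compact.

### B. Replacing Random Powers by Fixed Powers

*Definition 1:* If $\Pr(P_j>0)>1/2$, the *equivalent power* $\hat p_j$ is the unique positive solution of

$$\mathbb E\Big[\frac{P_j}{P_j+\hat p_j}\Big]=\frac12.\tag{5}$$

Otherwise, $\hat p_j=0$.

A constant power is its own equivalent power. In statistical terms, $\log\hat p_j$ is the logistic M-estimate of the location of $\log P_j$ [13]. Its relevance to outage comes from the following inequality, proved in Appendix A.

*Lemma 1:* Let $X,Y\ge0$ be random variables with equivalent power 1. Put $\varphi(t)=\mathbb E(1+tY)^{-1}$ and $\varphi(\infty)=\Pr(Y=0)$. If $f>0$, $n\ge1$ and $(1+f)^n\le4/3$, then

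$$\|\varphi(f/X)\|_n\le\frac1{1+f}.\tag{6}$$

The case $n=1$ concerns one link with one interferer. A weaker interferer admits a larger exponent $n$, and the exponents are large enough for Hölder's inequality to combine all the interferers. This gives our main result.

*Theorem 1:* Let $\mathbf P$ be an independent policy with equivalent powers $\hat{\mathbf p}$.

(a) For every user $i$, adjustable or not,

$$\mathbb E\,O_i(\mathbf P)\le\tfrac14\quad\Longrightarrow\quad O_i(\hat{\mathbf p})\le\mathbb E\,O_i(\mathbf P).$$

(b) We have $\hat{\mathbf p}\le\mathbb E\mathbf P$ and $\Pr(\mathbf P\ge\hat{\mathbf p})>0$. Consequently, under Assumption 1, if $\mathbf P$ satisfies the last two lines of (4), then so does $\hat{\mathbf p}$.

The proof is in Appendix B. A transmitter needs no knowledge of the network to compute $\hat p_j$. Moreover, part (a) applies to each user separately, however badly the others are served. Applying the theorem to an optimal independent policy yields the following.

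*Corollary 1:* Suppose that Assumption 1 holds and that every $\bar O_m\le1/4$. If $O^{\rm ind}\le1/4$, and in particular if $O^{\rm fix}\le1/4$, then $O^{\rm ind}=O^{\rm fix}$.

In this range, whenever the hypotheses of [1] hold, the limit of (2) is therefore optimal among all independent policies.

The same replacement works for the mean-square error (MSE) in the second case study of [1], as also shown in Appendix B.

*Corollary 2:* Theorem 1(a) remains true when $O_i$ is replaced by $\mathsf{MSE}_i=1/(1+\mathsf{SINR}_i)$, where $\mathsf{SINR}_i(\mathbf p)=p_i/(v_i+\sum_{j\ne i}F_{ij}p_j)$.

### C. Sharpness and Computational Complexity

Above 1/4, the conclusion of Corollary 1 fails by a wide margin. The example, given in Appendix C, is a ring of users whose powers are nontransitive dice.

*Theorem 2:* For every $L\ge2$ and $\delta>0$, there is a network with $M=0$, positive cross gains and only peak power constraints in which

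$$O^{\rm fix}\ge1-\delta,\qquad O^{\rm ind}\le\lambda_L+\delta,\qquad O^{\rm cor}\le1/L+\delta.$$

The complexity of (4) over independent policies changes at the same point.

*Theorem 3:* Consider networks with rational data, $M=0$ and only peak power constraints. Consider the task of distinguishing $O^{\rm ind}\le\theta$ from $O^{\rm ind}\ge\theta+\epsilon$.

(a) For $\theta\le1/4$, the task can be solved in time polynomial in the input length and $\log(1/\epsilon)$.

(b) For every fixed $\theta\in(1/4,1)$, there is a constant $\epsilon>0$ for which the task is NP-hard.

The reduction in Appendix D uses the hypothesis $\theta>1/4$ to build chains of users that turn constant noise into rare bursts of interference. The other users must then choose which bursts to overcome, and these choices encode Boolean variables.

## IV. Jointly Random Powers

Common randomness permits scheduling. A schedule can silence one user so that many others succeed, and the threshold consequently depends on $L$.

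*Definition 2:* Let $a_L>0$ solve $a_Le^{a_L}=1/L$, and put $\theta_L=1-e^{-a_L}=1-La_L$.

The inequalities $\theta_L<a_L<\theta_L/(1-\theta_L)$ give $1/(L+2)<\theta_L<1/(L+1)$. Our analysis assigns to each interference link the function

$$h(r)=\begin{cases}\dfrac{1-r}{1+\theta_L(r-1)},&0<r\le1,\\[2mm]\dfrac{1-r}{1+a_L(r-1)},&r\ge1,\end{cases}\tag{7}$$

where $r$ is the factor by which the link's interference-to-signal ratio changes. Note that $h(r)\ge1-r$. The first lemma below bounds a user's relative gain in reliability by a sum over its links. The second shows that a cycle of at most $L+1$ links has no net gain. Both are proved in Appendix E.

*Lemma 2:* Let $q_0\ge0$ and $q_1,\dots,q_k\in[0,1)$ satisfy $q_0-\sum_{j\ge1}\log(1-q_j)\le a_L$. For all $r_0,\dots,r_k>0$,

$$e^{-q_0(r_0-1)}\prod_{j\ge1}\big(1+q_j(r_j-1)\big)^{-1}-1\le\sum_{j\ge0}q_jh(r_j).$$

*Lemma 3:* If $r_1,\dots,r_k>0$ have product 1 and $k\le L+1$, then $\sum_jh(r_j)\le0$.

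Lemma 3 is a variant of the known olympiad inequality $\sum_j1/(k-1+r_j)\le1$. The second branch of (7) is needed for users limited by noise or by many weak interferers.

*Theorem 4:* Let $L\ge1$.

(a) Let $\mathbf P$ be any policy such that $\mathbb E\,O_i(\mathbf P)\le\theta_L$ for all $L+M$ users. Then there is a fixed vector $\mathbf p\le\mathbb E\mathbf P$ with $O_i(\mathbf p)\le\mathbb E\,O_i(\mathbf P)$ for all $i$.

(b) For every $\theta\in(\theta_L,1)$, there is a network with $M=1$ in which time sharing between two power vectors makes all $L+1$ outage probabilities smaller than $\theta$, while no fixed vector does so.

The proof is in Appendix F. Part (a) and Jensen's inequality give the following.

*Corollary 3:* Suppose that Assumption 1 holds, that $\mathbf g$ is also convex, and that every $\bar O_m\le\theta_L$. If $O^{\rm cor}\le\theta_L$, and in particular if $O^{\rm fix}\le\theta_L$, then $O^{\rm cor}=O^{\rm fix}$.

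The convexity of $\mathbf g$ cannot simply be dropped here. Take two identical noninterfering users with the constraint $\min(p_1,p_2)\le1$. If the peak powers are large, taking turns nearly halves the worst outage, however small it is.

## V. Numerical Examples

### A. Equivalent Power of Random Access

A transmitter that uses power $p$ with probability $\alpha\in(1/2,1)$, and is otherwise silent, has $\hat p=(2\alpha-1)p$. The familiar averages cannot take the place of $\hat p$ in Theorem 1. The mean $\alpha p$ and the median $p$ both increase the outage of a fixed-power neighbor. The geometric mean is zero and would silence the transmitter.

### B. Values of the Thresholds

| $L$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta_L$ | 0.2965 | 0.2271 | 0.1844 | 0.0872 | 0.0099 |
| $\lambda_L$ | 0.5000 | 0.3820 | 0.3333 | 0.2679 | 0.2502 |

Suppose that all users have outage targets of 1% and that the power constraints are convex and monotonic. If fixed powers cannot meet the targets, then neither can scheduling for $L\le98$, and neither can independent randomization for any $L$.

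For $L=4$, the ring of Appendix C uses its high power levels with probabilities $2/3$, $1/2$, $1/3$ and $0$, as in Efron's dice [11]. With $K=10^4$, every outage is below $0.334$, whereas every fixed vector has a worst outage of at least $10/11$. The dynamic range is very large, so the example marks the limit of Theorem 1 and is not a practical design.

## VI. Conclusion

Under Rayleigh fading, fixed powers are optimal for (4) among independent policies when the optimal value and the fixed-power users' targets are at most 1/4. Beyond this level, optimality fails in large networks and the problem is NP-hard. With common randomness and convex constraints, the corresponding level is $\theta_L$. We have not determined the exact threshold for independent policies at a given $L$. Other fading laws, and stochastic interference temperature constraints averaged over the powers, also remain open.

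## Appendix

### A. Proof of Lemma 1

The norm in (6) is nondecreasing in $n$, so we may assume that $(1+f)^n=4/3$. Put $q=f/(1+f)$. Then $q\le1/4$ and $(1-q)^n=3/4$. We must show that $\mathbb E\,\varphi(f/X)^n\le3/4$.

*Step 1: Reduction to an on–off interferer.* We use the classical two-moment bound for Stieltjes functions. Let $V=Y/(1+Y)\in[0,1)$. Since $\mathbb EV=1/2$, we can write $\mathbb EV^2=1/(2(1+B))$ with $B\in(0,1]$. For $t>0$, the Cauchy–Schwarz inequality gives

$$1-\varphi(t)=\mathbb E\frac{tV}{1-V+tV}\ge\frac{t\,(\mathbb EV)^2}{\mathbb E[V(1-V+tV)]}=\frac{(1+B)t}{2(B+t)}.$$

The bound extends to $t=\infty$ by taking limits. Let $U=1/(1+X)$, so that $\mathbb EU=1/2$. It follows that $\varphi(f/X)^n\le\Phi(U)$, where $\Phi=(N/D)^n$ and

$$N(u)=B(1-u)+\tfrac12(1-B)fu,\qquad D(u)=B(1-u)+fu.$$

*Step 2: Reduction to an on–off transmitter.* We have $(N/D)'=-\kappa/D^2$ with $\kappa=(1+B)Bf/2>0$. Hence, on $(0,1)$, the sign of $\Phi''$ is that of $(n-1)\kappa+2D'N$. If $D'\ge0$, this expression is nonnegative. If $D'<0$, then $N'<D'<0$ and the expression is increasing in $u$. In both cases, $\Phi$ is concave on $[0,u_1]$ and convex on $[u_1,1]$ for some $u_1\in[0,1]$.

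Move the mass of $U$ in $(u_1,1)$ to the two endpoints, preserving its mean. Then collapse the mass in $[0,u_1]$ to its mean. Neither operation decreases $\mathbb E\Phi(U)$. The resulting distribution has mean $1/2$ and is supported on 1 and at most one other point. For some $A\in[0,1]$, it therefore has mass $(1-A)/2$ at 1 and mass $(1+A)/2$ at $A/(1+A)$. Thus

$$\mathbb E\Phi(U)\le R:=\frac{1-A}2\Big(\frac{1-B}2\Big)^n+\frac{1+A}2(1-d)^n,\qquad d=\frac{(1+B)fA}{2(B+fA)}.$$

*Step 3: The bound $R\le3/4$.* If $d\ge q$, both $n$th powers are at most $3/4$, and we are done. If $d<q$, convexity gives $(1-d)^n\le1-d/(4q)$. Also, $((1-B)/2)^n\le(1-B)/2$. With $C=(1-q)B+qA$, we have $d/q=(1+B)A/(2C)$, and so

$$4(1-R)\ge(1+B)\Big[1-A+\frac{A(1+A)}{4C}\Big].\tag{8}$$

It remains to show that the right side is at least 1.

If $A\ge B$, then $4C\le A+3B$. The claim follows from

$$(1+B)\big[(1-A)(A+3B)+A(1+A)\big]-(A+3B)=A(1-B)+3B^2(1-A)\ge0.$$

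If $A\le B$, then $C\le B$, and it suffices to show that

$$A^2+A-4AB+\frac{4B^2}{1+B}\ge0.$$

Since $4/(1+B)\ge3-B$, the left side is at least

$$A^2+A-4AB+3B^2-B^3=(B-A)(3B-A-B^2)+A(1-B^2)\ge0.\qquad\blacksquare$$

### B. Proofs of Theorem 1 and Corollary 2

*Part (a).* The hypothesis gives $\Pr(P_i>0)\ge3/4$, so $\hat p_i>0$. Delete every interferer $j$ with $F_{ij}\hat p_j=0$. This leaves $S_i(\hat{\mathbf p})$ unchanged and does not decrease $\mathbb ES_i(\mathbf P)$. Put

$$X=P_i/\hat p_i,\qquad Y_j=P_j/\hat p_j,\qquad f_0=v_i/\hat p_i,\qquad f_j=F_{ij}\hat p_j/\hat p_i,$$

and let $\varphi_j(t)=\mathbb E(1+tY_j)^{-1}$. For $s\in(0,1]$, define

$$\Psi(s)=\mathbb E\Big[e^{-sf_0/X}\prod_{j\ge1}\varphi_j(sf_j/X)\Big],\qquad\sigma(s)=e^{-sf_0}\prod_{j\ge1}(1+sf_j)^{-1}.$$

By independence, $\mathbb ES_i(\mathbf P)\le\Psi(1)$. Also, $\sigma(1)=S_i(\hat{\mathbf p})$. We claim that

$$\sigma(s)\ge3/4\quad\Longrightarrow\quad\Psi(s)\le\sigma(s).\tag{9}$$

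Bound the noise factor by $(1+sf_0/(kX))^{-k}$, which represents $k$ constant interferers. The resulting strengths $f$, namely the numbers $sf_j$ and $k$ copies of $sf_0/k$, satisfy $\sum\log(1+f)\le\log(4/3)$. Give the factor of strength $f$ the exponent $n=\log(4/3)/\log(1+f)$. The reciprocals of these exponents sum to at most 1. Hölder's inequality and Lemma 1 yield

$$\Psi(s)\le(1+sf_0/k)^{-k}\prod_{j\ge1}(1+sf_j)^{-1}.$$

Letting $k\to\infty$ proves (9).

Suppose that $\sigma(1)<3/4$, and choose $s<1$ with $\sigma(s)=3/4$. The function $\Psi$ is strictly decreasing because $f_0>0$. Hence $\mathbb ES_i(\mathbf P)\le\Psi(1)<\Psi(s)\le3/4$, contrary to the hypothesis. Therefore $\sigma(1)\ge3/4$, and (9) with $s=1$ proves (a).

*Part (b).* Suppose that $\hat p_j>0$. Jensen's inequality in (5) gives $\hat p_j\le\mathbb EP_j$. Equation (5) also rules out $P_j<\hat p_j$ almost surely, so $\Pr(P_j\ge\hat p_j)>0$. Both conclusions are trivial when $\hat p_j=0$. Independence now gives $\Pr(\mathbf P\ge\hat{\mathbf p})>0$.

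Some realization of $\mathbf P$ that meets the almost-sure constraints thus dominates $\hat{\mathbf p}$. By monotonicity, $\hat{\mathbf p}$ meets them too. Finally, $\mathbf c(\hat{\mathbf p})\le\mathbf c(\mathbb E\mathbf P)\le\mathbb E\mathbf c(\mathbf P)$.

*Corollary 2.* Put $Y_0=1$ and $f=\sum_{j\ge0}f_j$. Redefine

$$\Psi(s)=\mathbb E\Big(1+s\sum_{j\ge0}f_jY_j/X\Big)^{-1},\qquad\sigma(s)=(1+sf)^{-1}.$$

Convexity gives $\Psi(s)\le\sum_{j\ge0}(f_j/f)\,\mathbb E\varphi_j(sf/X)$. Lemma 1 with $n=1$ then gives (9). The rest of the proof of (a) applies with $1-\mathsf{MSE}_i$ in place of $S_i$. $\blacksquare$

### C. Proof of Theorem 2

Let $K$ be large. Set $v_k=1$ and $\bar p_k=K^{2L+1}$ for all $k$. Set $F_{1,L}=K$ and $F_{k,k-1}=1$ for $2\le k\le L$, and let the other cross gains be zero for now.

For a positive fixed vector, the $L$ interference-to-signal ratios have product $K$. One of them is at least $K^{1/L}$, and therefore $O^{\rm fix}\ge1-(1+K^{1/L})^{-1}$.

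For the independent policy, put $\omega=\pi/(L+2)$ and, for $0\le k\le L$,

$$y_k=\frac{\sin((k+2)\omega)}{2\cos\omega\,\sin((k+1)\omega)},\quad\text{so that}\quad1-y_k=\frac{\sin(k\omega)}{2\cos\omega\,\sin((k+1)\omega)}.$$

These numbers lie in $[0,1]$ and satisfy $y_0=1$, $y_L=0$ and $y_{k-1}(1-y_k)=\lambda_L$. User $k$ chooses the high power $K^{L+1+k}$ with probability $y_k$, and the low power $K^k$ otherwise.

We use the elementary bound

$$O_i(\mathbf p)\le\Big(v_i+\sum_{j\ne i}F_{ij}p_j\Big)\Big/p_i.\tag{10}$$

By (10), user 1 has outage at most $2/K$ unless it is low. A user $k\ge2$ has outage at most $2/K$ unless it is low and user $k-1$ is high. Each exceptional event has probability $\lambda_L$. Hence $O^{\rm ind}\le\lambda_L+2/K$.

For the joint policy, choose $j$ uniformly and give users $j,j+1,\dots$, in cyclic order, the powers $K^2,K^4,\dots,K^{2L}$. Every user other than $j$ has outage at most $2/K$. Hence $O^{\rm cor}\le1/L+2/K$.

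Take $K$ large enough that the three claimed bounds hold strictly, and then replace the zero cross gains by small positive ones. This does not decrease $O^{\rm fix}$, and the other two bounds persist by continuity. $\blacksquare$

### D. Proof of Theorem 3

*Part (a).* By Corollary 1, the two cases imply $O^{\rm fix}\le\theta$ and $O^{\rm fix}\ge\theta+\epsilon$, respectively. Any vector with all outages at most $1/4$ lies in the box $v_i\le p_i\le\bar p_i$, so an empty box indicates the second case. In the variables $\log p_i$, the function $\max_i(-\log S_i)$ is convex and has Lipschitz constant $O(L)$ on this box. Its minimum is at most $-\log(1-\theta)$ in the first case, and exceeds that value by at least $\epsilon$ in the second. The ellipsoid method [14] distinguishes the two cases in the stated time.

*Part (b).* We reduce from 3-SAT with three distinct variables in each clause. Let $0<\epsilon\le(\theta-1/4)/2$ be small, and put $\tau=\theta-\epsilon$ and $K=\lceil5/\epsilon\rceil$. All constants hidden in $O(\cdot)$ depend only on $\theta$.

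Call an independent policy *acceptable* if it obeys the peak constraints and all its outages are at most $\theta+\epsilon$. We construct a network with two properties. A satisfying assignment gives an *intended* independent policy with all outages at most $\theta$, and every acceptable policy gives a satisfying assignment.

*Tiers.* The interference graph will be acyclic, with depth at most a constant $D$ that depends only on $\theta$. Put $H=2D+1$. User $i$ *hears* user $j$ either fully, with $F_{ij}=1$, or faintly, with $F_{ij}=K^{-H}$. Hearing is full unless stated otherwise, and all remaining cross gains are zero. Each user hears at most four others. Assign depths $d_i\in\{1,\dots,D\}$ such that $d_i>d_j$ whenever $i$ hears $j$. The noise is $v_i=K^{\ell H}$, where the *noise tier* $\ell$ is 0 unless stated otherwise.

The *tier* of user $i$ is the largest $\ell\in\{1,2,3\}$ with $P_i\ge K^{\ell H-d_i}$, or 0 if there is none. Its *standard power* for tier $\ell$ is $K^{\ell H+d_i}$, which does have tier $\ell$. A user is *covered* if its tier is below its noise tier or below the tier of a user that it hears. Here a faintly heard user counts one tier lower. We need two facts.

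- A covered user faces a noise or interference term at least $K$ times its power. Its outage is therefore at least $1-1/K$. Hence an acceptable policy covers each user with probability at most $\tau+3\epsilon$.
- Suppose that no user exceeds the standard power of its tier. By (10), an uncovered user at a standard power has outage at most $5/K\le\epsilon$.

In the intended policy, all users except the heads defined next use standard powers. For these users, it is enough to check that the covering probability is at most $\tau$.

*Sources.* Given $\ell\in\{1,2,3\}$ and $y\in(0,1)$, we build a chain whose last user is called an $(\ell,y)$-*source*. Start from $y$ and apply the map $z\mapsto\tau/(1-z)$ as long as $z<1-\tau$. Each step stays below 1 and increases $z$ by

$$\frac{\tau-z(1-z)}{1-z}\ge\tau-\frac14\ge\frac{\theta-1/4}2.$$

Reversing the resulting sequence gives $y_1>\dots>y_r=y$ with $r=O(1)$, $y_1\in[1-\tau,1)$ and $y_{k-1}(1-y_k)=\tau$.

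Take $r$ users, each hearing its predecessor. The first, called the *head*, has depth 1, noise tier $\ell$ and peak power $cK^{\ell H}$. The rational number $c\in[1/K,K]$ is chosen so that the head's reliability at peak power, $e^{-1/c}$, is within $1/K$ of $(1-\tau)/y_1$. The peak power of every other chain user is its standard power for tier 3.

In the intended policy, the head uses its peak power with probability $y_1$ and is otherwise silent. Its outage is at most $\tau+1/K$. User $k\ge2$ takes tier $\ell$ with probability $y_k$ and tier 0 otherwise. It is covered with probability $\tau$.

In an acceptable policy, let $y_k'$ be the probability that user $k$ has tier at least $\ell$. The head's reliability is at most $y_1'e^{-1/c}+1/K$, so $y_1'\ge y_1-O(\epsilon)$. For $k\ge2$, independence gives $y_{k-1}'(1-y_k')\le\tau+3\epsilon$. Every $y$ used below is bounded away from zero in terms of $\theta$. Induction therefore gives $y_r'\ge y-O(\epsilon)$.

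*Budgets.* Each remaining user has a *budget* $b<1/4$ and a peak power below tier 3. It hears a dedicated $(3,y)$-source with $1-y=(1-\tau)/(1-b)$. Let $\pi$ be the probability that it is covered by the other users that it hears.

In the intended policy, it is uncovered with probability $(1-y)(1-\pi)$, so $\pi\le b$ suffices. In an acceptable policy, it is uncovered with probability at most $(1-y+O(\epsilon))(1-\pi)$, so $\pi\le b+O(\epsilon)$.

*Variables and clauses.* Take a $(1,1/5)$-source $J_1$ and a $(2,1/46)$-source $J_2$. Add the first four users in the following table for each variable $x$, and the last user for each clause. Each peak power is the standard power of the listed tier.

| User | Hears, besides its dedicated source | Peak tier | Budget |
|---|---|---|---|
| $X$ | $J_1$ and $J_2$ | 2 | $175/828$ |
| Literal $x$ | $X$ | 2 | $1/36$ |
| Literal $\neg x$ | $J_1$, and $X$ faintly | 2 | $1/5$ |
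| Variable monitor | both literals | 0 | $1/10$ |
| Clause monitor | its three literals | 0 | $19/100$ |

Let $t_\ell$ be the probability that $X$ has tier at least $\ell$. Put $u=36t_1$ and $u'=1+4t_2$. Let $z$ and $z'$ be the probabilities that the literal users $x$ and $\neg x$ have tier 0.

When the sources behave as intended and the literal users take only tiers 0 and 2, the values of $\pi$ in the first four rows are

$$\frac{9(1-t_1)+(1-t_2)}{46},\qquad zt_1,\qquad\frac{z'(1+4t_2)}5,\qquad1-zz'.\tag{11}$$

The corresponding budget conditions are equivalent to

$$u+u'\ge\tfrac{19}9,\qquad zu\le1,\qquad z'u'\le1,\qquad zz'\ge\tfrac9{10}.\tag{12}$$

For a clause monitor, $1-\pi$ is the product of the tier-0 probabilities of its three literals.

Suppose that the formula has a satisfying assignment. Choose

$$(t_1,t_2,z,z')=\begin{cases}(1/36,\ 1/36,\ 1,\ 9/10),&x\text{ true},\\(5/162,\ 0,\ 9/10,\ 1),&x\text{ false}.\end{cases}$$

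Both choices satisfy (12), and every clause has a product of at least $81/100$. Thus $O^{\rm ind}\le\theta$.

Conversely, take an acceptable policy. Covering is monotone in the tiers of the users heard, so the expressions in (11) are lower bounds on $\pi$ up to $O(\epsilon)$. Hence (12) holds up to $O(\epsilon)$. This gives $uu'\le10/9+O(\epsilon)$, and therefore

$$(u-1)+(u'-1)\ge\tfrac19-O(\epsilon),\qquad(u-1)(u'-1)\le O(\epsilon).$$

For small $\epsilon$, the larger of $u-1$ and $u'-1$ is at least $1/20$. The smaller is then at most $O(\epsilon)$, so the larger is at least $1/9-O(\epsilon)$. It follows that $\min(z,z')\le9/10+O(\epsilon)$.

For each variable, declare false a literal that attains this minimum. A clause with three false literals would have a product of at most $0.729+O(\epsilon)$, whereas its monitor requires at least $0.81-O(\epsilon)$. For sufficiently small $\epsilon$, the assignment therefore satisfies the formula.

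The network has linear size, and its parameters come from a finite set that depends only on $\theta$. The reduction thus takes polynomial time. $\blacksquare$

### E. Proofs of Lemmas 2 and 3

Write $a=a_L$ and $\theta=\theta_L$. Then $\theta<a<1$ and $\theta<1/2$.

*Lemma 2.* The exponential factor is the limit, as $m\to\infty$, of $m$ ordinary factors with $q=1-e^{-q_0/m}$ and $r=r_0$. We may therefore assume that $q_0=0$ and that all other $q_j$ are positive.

Write $1+U$ for the product of the factors with $r_j<1$, and $1-V$ for the product of the others. Since $U,V\ge0$, we have $(1+U)(1-V)-1\le U-V$. It suffices to bound the two groups separately.

For the indices with $r_j\ge1$, the weights $q_j/a$ sum to at most 1. Convexity of $z\mapsto(1+z)^{-1}$ gives

$$-V\le\Big(1+\sum_jq_j(r_j-1)\Big)^{-1}-1\le\sum_j\frac{q_j}a\Big[\frac1{1+a(r_j-1)}-1\Big]=\sum_jq_jh(r_j).$$

For the other indices, put $d_j=1-r_j$ and $w_j=-\log(1-q_j)/a$, so that $\sum_jw_j\le1$. The weighted arithmetic–geometric mean inequality gives

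$$U\le\sum_jw_j\big[(1-q_jd_j)^{-1/w_j}-1\big].$$

Expand the $j$th summand in powers of $d_j$. Its first term is $q_jd_j$. For $l\ge1$, the ratio of the coefficient of $d_j^{l+1}$ to that of $d_j^l$ is

$$q_j\,\frac{1/w_j+l}{l+1}\le\rho(w_j),\qquad\rho(w):=\frac{(1+w)(1-e^{-aw})}{2w}.$$

For $w\in(0,1]$, the inequality $z/(e^z-1)\ge1-z/2$ yields

$$(\log\rho)'(w)=\frac1{1+w}-\frac1w+\frac a{e^{aw}-1}\ge\frac{1-a}2>0.$$

Thus $\rho(w_j)\le\rho(1)=\theta$. The $j$th summand is consequently at most $q_jd_j/(1-\theta d_j)=q_jh(r_j)$. $\blacksquare$

*Lemma 3.* If $L=1$, then $\theta=1-a$, and (7) gives $h(r)+h(1/r)=0$, which proves the claim.

Let $L\ge2$, and suppose that $\sum_jh(r_j)>0$. At most $L$ of the $r_j$ are below 1. For these, put $g_j=h(r_j)\in(0,1/(1-\theta))$. For the others, put $t_j=-h(r_j)\ge0$. The sums $G=\sum g_j$ and $T=\sum t_j$ satisfy

$$T<G<\frac L{1-\theta}=\frac1a.$$

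Inverting the first branch of (7) gives $\log r_j=\psi(g_j)$, where

$$\psi(g)=\log(1-(1-\theta)g)-\log(1+\theta g).$$

This function vanishes at 0 and is strictly decreasing. It is concave on $[0,1/(1-\theta))$ because $\theta<1/2$. Padding the $g_j$ with zeros to obtain $L$ terms, we get

$$\sum_{r_j<1}\log r_j\le L\psi(G/L)<L\psi(T/L)=L\log(1-aT)-L\log(1+\theta T/L).$$

Inverting the second branch gives $r_j=(1+(1-a)t_j)/(1-at_j)$. Hence

$$\sum_{r_j\ge1}\log r_j\le(1-a)T-\log(1-aT).$$

Add the two bounds, and apply $\log(1-z)\le-z-z^2/2$ and $\log(1+z)\ge z-z^2/2$. Since $\sum_j\log r_j=0$, the result is

$$0<(1-La-\theta)T+\Big(\frac{\theta^2}L-(L-1)a^2\Big)\frac{T^2}2.$$

The first coefficient is zero and the second is negative, which is a contradiction. $\blacksquare$

### F. Proof of Theorem 4

*Part (a).* Put $s_i=\mathbb ES_i(\mathbf P)\in[e^{-a_L},1)$ and $\mathbf m=\mathbb E\mathbf P$, which is positive. For $t>0$, let $S_i^t$ be the reliability after all $F_{ij}$ and $v_i$ are multiplied by $t$. Call $t\in(0,1]$ *feasible* if some $\mathbf p\in[\mathbf 0,\mathbf m]$ has $S_i^t(\mathbf p)\ge s_i$ for all $i$.

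Small values of $t$ are feasible. By compactness there is a largest feasible $t$, attained at some $\mathbf p^*$, which is necessarily positive. We suppose that $t<1$ and derive a contradiction.

Let $x_j=\log(p_j/p_j^*)$ for $1\le j\le L$. Set $x_j=0$ for the fixed-power users and for the noise index $j=0$. Consider the functions

$$\log\big(s_i/S_i^t(\mathbf p)\big)\quad(i\le L+M),\qquad\log(p_j/m_j)\quad(j\le L).$$

They are nonpositive at $\mathbf x=\mathbf 0$. No $\mathbf x$ makes them all negative, since $t$ could then be increased. By Gordan's theorem, a nontrivial nonnegative combination of their gradients vanishes at $\mathbf 0$, using only functions that are zero there. Denote the coefficients by $\mu_i$ and $\nu_j$, respectively. Some $\mu_i$ is positive, since the gradients in the second family are linearly independent.

Define

$$q_{i0}=\frac{tv_i}{p_i^*},\qquad q_{ij}=\frac{tF_{ij}p_j^*}{p_i^*+tF_{ij}p_j^*},\qquad r_{ij}=e^{x_j-x_i}.$$

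Then

$$\frac{S_i^t(\mathbf p)}{S_i^t(\mathbf p^*)}=e^{-q_{i0}(r_{i0}-1)}\prod_{j\ne0,i}\big(1+q_{ij}(r_{ij}-1)\big)^{-1}.\tag{13}$$

The gradient condition says that, for all $\mathbf x$,

$$\sum_i\sum_{j\ne i}\mu_iq_{ij}(x_j-x_i)+\sum_{j=1}^L\nu_jx_j=0,\tag{14}$$

where the inner sum includes $j=0$.

Merge the noise and all fixed-power users into a single node 0. Place flow $\mu_iq_{ij}$ on an arc from $i$ to $j$, and flow $\nu_j$ on an additional arc from 0 to $j$. Equation (14) says that flow is conserved at nodes $1,\dots,L$, and hence also at node 0. The flow is therefore a nonnegative combination of simple cycles, each with at most $L+1$ arcs. Around each cycle, the ratios $r$ have product 1. Lemma 3 gives

$$\sum_i\sum_{j\ne i}\mu_iq_{ij}h(r_{ij})+\sum_j\nu_jh(r_{0j})\le0.$$

Lemma 2 applies to (13) because $-\log S_i^t(\mathbf p^*)\le a_L$. Moreover, $S_i^t(\mathbf p^*)=s_i$ when $\mu_i>0$, and $p_j^*=m_j$ when $\nu_j>0$. Using also $h(r)\ge1-r$, we obtain

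$$\sum_i\mu_i\Big(\frac{S_i^t(\mathbf p)}{s_i}-1\Big)+\sum_j\nu_j\Big(1-\frac{p_j}{m_j}\Big)\le0.\tag{15}$$

This holds for all positive $\mathbf p$, and by continuity for all $\mathbf p\ge\mathbf 0$.

Now substitute $\mathbf P$ and take expectations. The second sum vanishes. The first is positive, because $t<1$ and $v_i>0$ imply $\mathbb ES_i^t(\mathbf P)>s_i$. This contradicts (15), so $t=1$.

*Part (b).* Put $a=-\log(1-\theta)$. Since $\theta>\theta_L$, we have $1/a<L/(1-\theta)$. We can therefore choose $\Delta_1,\dots,\Delta_{L+1}$ with sum zero such that $\Delta_1>1/a$ and $\Delta_k>-1/(1-\theta)$ for $k\ge2$.

Set $p_{L+1}=1$, $v_1=a$, and $F_{k,k-1}=\theta/(1-\theta)$ for $2\le k\le L+1$. Let the other cross gains be zero, and temporarily set $v_k=0$ for $k\ge2$. A fixed vector with all outages below $\theta$ would satisfy $1<p_1<\dots<p_{L+1}=1$, which is impossible.

Consider the following policy. With probability $1-\epsilon$, use $p_k=\exp(\epsilon(\Delta_1+\dots+\Delta_k))$. With probability $\epsilon$, use $p_1=0$ and $p_k=K^{k-L-1}$ for $2\le k\le L$. At $\epsilon=0$, all reliabilities equal $1-\theta$. Their derivatives in $\epsilon$ at that point are

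$$(1-\theta)(a\Delta_1-1)\quad(k=1),\qquad\theta\big((1-\theta)\Delta_k+1\big)-O(1/K)\quad(k\ge2).$$

All of these are positive for large $K$. Hence all outages are below $\theta$ for small $\epsilon>0$.

Finally, give users $2,\dots,L+1$ sufficiently small positive noise. The policy keeps its strict inequalities, and no fixed vector improves. $\blacksquare$
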